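# Bellman complete classes need $\widetilde\Omega(dH)$ deployments, even with randomized policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a new lower bound on the number of batches, or deployments, needed for reinforcement learning with general function approximation. In linear MDPs of dimension $d$ and horizon $H$, deterministic policies need about $dH$ batches, while $H$ batches of randomized policies suffice. We show that this saving disappears for Bellman complete value classes. In particular, once $d$ and $H$ exceed a polylogarithmic threshold, every learner with polynomial sample complexity needs $\widetilde\Omega(dH)$ batches, even if it deploys arbitrary randomized, history-dependent policies. This improves the previous bound for a fixed initial state, $\widetilde\Omega(H)$, and is optimal up to logarithmic factors. The hard instances have two actions, deterministic transitions and a value class contained in a known $d$-dimensional linear space. They also yield lower bounds for switching cost and for delayed feedback.

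## 1 Introduction

In many applications of reinforcement learning (RL), it is cheap to run a policy many times in parallel and expensive to replace it. Recommendation, healthcare and robotics are typical cases [14]. The learner then works in batches: it commits to its policies, collects polynomially many episodes, and only then looks at the data. Huang et al. [7] call the number of batches needed to find a near-optimal policy the *deployment complexity*, and ask for its optimal value.

For linear MDPs [10] of dimension $d$ and horizon $H$, the answer depends on what may be deployed. With deterministic policies it is $\widetilde\Theta(dH)$ [7]. A randomized policy can explore many directions at once, and then $H$ batches suffice. This was first shown under reachability assumptions [7, 16] and later without them [25]. It matches the $\widetilde\Omega(H)$ lower bound of [7].

Beyond linear MDPs, a standard assumption is that the learner has a *Bellman complete* class of value functions, that is, a class closed under Bellman backups. If the class has eluder dimension or Q-type Bellman rank $d$, known algorithms use $\widetilde O(dH)$ batches or policy switches, all with deterministic policies [9, 23]. For randomized policies and a fixed initial state, the best lower bound we know of is still $\widetilde\Omega(H)$. This leaves the following question.

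**Question.** *Can randomized policies remove the dimension from the deployment complexity of Bellman complete classes, as they do for linear MDPs?*

**Our contribution.** The answer is no. We prove that **$\widetilde\Omega(dH)$ batches are necessary for arbitrary policies**, so the deployment complexity of this setting is $\widetilde\Theta(dH)$. The bound **holds for classes of linear functions with known features**. It therefore applies to the frameworks that contain this case, such as bounded eluder dimension with completeness [18, 9], low Q-type Bellman rank [8, 9] and bilinear classes [4]. It remains true when the learner is given a list of at most $2^{dH}$ models that contains the true one.

We also derive **two consequences for regret**. A learner that switches policy less often has nearly linear regret, even if it chooses the switching times adaptively. A feedback delay of $\tau$ episodes costs $\widetilde\Omega(dH\tau)$ regret, provided there are at least $dH\tau$ episodes.

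**Related Works.** Table 1 compares the bounds on the number of batches.

**Table 1: Batches needed to find a near-optimal policy from polynomially many episodes.** The initial state is fixed or drawn from a fixed distribution.

| Work | Setting | Policies | Batches |
|---|---|---|---|
| [7] | Linear MDP | Deterministic | $\widetilde\Theta(dH)$ |
| [7] | Linear MDP | Arbitrary | $\widetilde\Omega(H)$ |
| [7, 16] | Linear MDP, reachability | Randomized | $H$ |
| [25] | Linear MDP | Randomized | $H$ |
| [8, 9] | Bellman complete, dimension $d$ | Deterministic | $\widetilde O(dH)$ |
| **Theorem 1** | Bellman complete, dimension $d$ | Arbitrary | $\widetilde\Omega(dH)$ |

Switching cost in RL was introduced in [1]. In tabular MDPs, $O(H+\log\log K)$ batches give near-optimal regret over $K$ episodes [26]. In linear MDPs, $\widetilde O(dH)$ switches suffice, and they are necessary for deterministic policies [6, 19]. The upper bound extends to linear Bellman complete MDPs [17] and to general eluder-type conditions [23].

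The works [13, 27] treat classes that contain the backup of every bounded function. Zhao et al. [27] also give a nearly matching lower bound that allows stochastic policies, in a protocol where the environment picks the initial state of each episode. Our initial state is fixed. Johnson et al. [11] show that $\Omega(\log\log d)$ batches are needed in a different model, with discounting, exact feedback and realizability in place of completeness.

Our construction borrows three ideas. Secrets that must be found one after another underlie lower bounds for parallel optimization [15, 2]. Binary search for a point of disagreement is used in refereed delegation [3], and our index sets are those of a Fenwick tree [5]. Finally, a reward signal that shrinks geometrically along the episode is the main device in hardness proofs for linear $Q^\star$ [21, 20], and [22, 12] implement it with low-degree polynomials of Hamming distances. The instances of [20, 21, 22] need exponentially many samples, which completeness rules out. Our task is to restore completeness while keeping the problem sequential.

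## 2 Background and Notation

An episodic MDP has finite state sets $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$ and a fixed initial state $s_1$. At step $h$ the agent takes an action $a_h$, receives a random reward $r_h\ge0$ and moves to $s_{h+1}$. We normalize so that $\sum_h r_h\le1$. A policy may be randomized and may depend on the whole history of the current episode.

**Value functions.** We write $V^\pi$ for the expected total reward of $\pi$, $V^\star=\max_\pi V^\pi$, and $Q^\star_h$ for the optimal action values. The Bellman operator is

$$(\mathcal T_hf)(s,a)=\mathbb E\Big[r_h+\max_{a'}f(s_{h+1},a')\,\Big|\,s_h=s,\ a_h=a\Big].$$

**Batched learning.** We use the following model of limited adaptivity.

**Definition 1.** A *$(T,K)$-learner* works in $T$ batches. In each batch it chooses $K$ policies, using the earlier batches and its own randomness. It then observes one independent episode of each policy. At the end it outputs a policy $\widehat\pi$.

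A deployment in the sense of [7] is a batch whose $K$ policies are equal.

### 2.1 Setting

The learner is given finite classes $\mathcal F_h$ of functions $\mathcal S_h\times\mathcal A\to[0,1]$. We set $\mathcal F_{H+1}=\{0\}$.

**Assumption 1 (Bellman completeness).** For all $h\le H$ and $f\in\mathcal F_{h+1}$, we have $\mathcal T_hf\in\mathcal F_h$.

**Assumption 2 (Dimension $d$).** There are known features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h(s,a)\|_2\le1$ such that each $f\in\mathcal F_h$ equals $\langle\phi_h,w\rangle$ for some $\|w\|_2\le\sqrt d$.

Assumption 1 implies $Q_h^\star\in\mathcal F_h$. Assumption 2 implies eluder dimension $\widetilde O(d)$ [18]. Together they make every Bellman residual $f_h-\mathcal T_hf_{h+1}$ linear in $\phi_h$, so the Q-type Bellman rank is at most $d$.

## 3 Main Results and techniques

Given positive integers $d,H,K$, define

$$m=\lceil\log_2(80\,dH^2K)\rceil,\qquad \Delta=\frac1{32m^9},\qquad T_0=\frac{dH}{2304\,m^{25}}.$$

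**Theorem 1.** *Suppose that $\min\{d,H\}\ge32m^9$. There are features, classes with $|\mathcal F_h|\le2^d$, and a family $\mathfrak M$ of at most $2^{dH}$ MDPs with the following properties.*

1. *Every MDP in $\mathfrak M$ has two actions and deterministic transitions, and satisfies Assumptions 1 and 2.*
2. *For every $(T,K)$-learner with $T\le T_0$, even one that knows $\mathfrak M$, there is an MDP in $\mathfrak M$ on which*
$$\mathbb P\big[V^\star-V^{\widehat\pi}\ge\Delta/2\big]\ge9/10.$$

The second result concerns the regret $\sum_{e=1}^K(V^\star-V^{\pi_e})$ of a learner that plays $K$ episodes in total, using $\pi_e$ in episode $e$.

**Theorem 2.** *The family $\mathfrak M$ of Theorem 1 also has the following properties.*

1. *A learner that changes its policy at most $T_0$ times, at times of its choice, has expected regret at least $\Delta K/2$ on some MDP in $\mathfrak M$.*
2. *Let $1\le\tau\le K$. A learner that observes only episodes $1,\dots,e-\tau$ before choosing $\pi_e$ has expected regret at least $\frac\Delta2\min\{K,T_0\tau\}$ on some MDP in $\mathfrak M$.*

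The matching upper bound follows from the elimination algorithm OLIVE [8, 9]. It is not new, but we include a proof for our model in Appendix A.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\epsilon,\delta\in(0,1)$, and put $N=\max_h|\mathcal F_h|$. There is a $(T,K)$-learner that deploys one deterministic policy per batch and returns an $\epsilon$-optimal policy with probability $1-\delta$, where*

$$T=O\big(dH\log(2dH/\epsilon)\big),\qquad K=O\big(H^2T\epsilon^{-2}\log(2HTN/\delta)\big).$$

**Remark 1.** Take $\epsilon=1/(4H)$, which is smaller than $\Delta/2$. If $K$ is polynomial in $d,H,1/\epsilon$ and $\log N$, then $m=O(\log(dH))$, and the two bounds on $T$ agree up to logarithmic factors. Theorem 1 also covers much larger batches. For $d=H$ and fixed $\gamma\in(0,1)$, a learner with $(dH)^{1-\gamma}$ batches needs $K\ge\exp(\Omega(d^{2\gamma/25}))$. We have not optimized the powers of $m$.

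### 3.1 Technique overview

**A chain of keys.** We hide $L=\widetilde\Theta(d)$ random strings, called keys. Key $j$ is disclosed only to an agent that has reached key $j-1$ or has guessed a key of index at least $j$. A hypothesis $\theta$ is a guess of the whole chain. Completeness makes optimism work, so a suboptimal greedy policy must meet evidence against its own hypothesis. The environment finds that evidence by binary search. Only $O(\log L)$ keys are under examination at a time, which keeps the dimension nearly linear in $L$.

**Completeness as a splitting identity.** Each state-action pair carries a polynomial $x_{s,a}(\theta)$ of degree at most four, and hypothesis $\theta$ predicts the value $1-x_{s,a}(\theta)$. If $(s,a)$ leads to $s'$, we arrange that

$$x_{s,a}=\min\{x_{s',0},\,x_{s',1}\}$$

at every $\theta$, whatever the true keys are. Every hypothesis then satisfies the Bellman equation at these steps.

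**Hiding the values.** The true value of a state depends on how far the agent's answers are from the keys, so rewards could leak many keys at once. We make this dependence shrink whenever the agent changes an answer. Simply forcing the agent to change its answers would break completeness, because a hypothesis that believes them could no longer collect its predicted value. We therefore let the agent *dispute* a disclosed bit. A dispute preserves the value of every hypothesis that disagrees with that bit, and its true value is a constant.

Finally, we place $\widetilde\Theta(H)$ copies of the construction in sequence.

## 4 Warm up: a guessing game

Fix $d,H,K$ as in Theorem 1 and set

$$n=m^2,\qquad R=4m^7,\qquad \eta=\frac1{2m^5},\qquad \rho=\frac1{4m^6},\qquad H_0=9m^9.$$

These parameters satisfy

$$\rho=\eta^2n^2=\frac\eta{2m},\qquad \rho R=m,\qquad \eta n\le\frac12,\qquad \Delta=\frac1{8nR},\qquad 2nR<H_0.\tag{1}$$

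Let $L=2^\ell$ be the largest power of two with $16Lm^9\le d$, and let $B=\lfloor H/H_0\rfloor$. Then

$$1\le\ell\le m-1,\qquad L>\frac d{32m^9},\qquad B\ge\frac H{18m^9}.\tag{2}$$

A *secret* is a string $k=(k_1,\dots,k_L)$ in $\Theta=(\{0,1\}^m)^L$, and $k_j$ is its $j$-th *key*. Let $\nu(j)$ be the exponent of the largest power of two dividing $j$. For $0\le i\le L$ define

$$J(i)=\{j:\ i<j\le L,\ \ \nu(j)>\nu(j')\text{ for all }i<j'<j\}.$$

For example, $J(0)=\{1,2,4,\dots,L\}$. For $i<L$, the set $J(i)$ contains $i+1$ and $L$ and has at most $m$ elements (Lemma 6). Its keys therefore have at most $n$ bits in total.

**Protocol 1: the game with secret $k$.** Set the position $i_1=0$ and let $J_0=\emptyset$. For each pass $p=1,\dots,R$:

1. Let $J_p=J(i_p)$. The keys in $J_{p-1}\setminus J_p$ are *retired*. The environment announces $i_p$ and the values of the retired keys.
2. The environment asks for the bits of the keys in $J_{p-1}\cup J_p$, one at a time in a fixed order. The agent answers each question with $0$ or $1$. An answer that contradicts an announced value is a *dispute* and ends the game at once.
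3. If there was no dispute, the pass is *complete*. Let $y^p$ be its answers. Let $u_p$ be the number of bits of keys in $J_{p-1}$ on which $y^p$ and $y^{p-1}$ differ. Set
$$i_{p+1}=\max\big(\{i_p+1\}\cup\{j\in J_p:\ y^p_j=k_j\}\big).\tag{3}$$
If $i_{p+1}=L$, the game ends by *arrival*.

If all $R$ passes are complete and $i_{R+1}<L$, the game ends by *timeout*.

A play contains at most $2nR$ questions. Always $i_{p+1}\in J_p$. By Lemma 6, the keys retired in pass $p$ are the $j\in J_{p-1}$ with $j\le i_p$.

### 4.1 Analysis

An agent that keeps the game going must keep changing its answers.

**Lemma 1.** *If the first $p$ passes of a play are complete, then $u_1+\dots+u_p\ge p/m-1$.*

*Proof.* Suppose that passes $q$ and $q+1$ are complete, with $q\ge2$ and $u_q=u_{q+1}=0$. We show that $\nu(i_{q+1})<\nu(i_q)$.

The key $j=i_{q+1}$ is retired in pass $q+1$. There was no dispute, so $y_j^{q+1}=k_j$, and $u_{q+1}=0$ gives $y^q_j=k_j$. If $j$ belonged to $J_{q-1}$, then $u_q=0$ would give $y_j^{q-1}=k_j$. Rule (3) would then give $i_q\ge j$, which is false. Hence $j\in J(i_q)\setminus J(i_{q-1})$, and Lemma 6 gives $\nu(j)<\nu(i_q)$.

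In every pass $q\ge2$ we have $0<i_q<L$, so $\nu(i_q)$ takes at most $\ell<m$ values. Thus any $m$ consecutive passes among $2,\dots,p$ include one with $u_q\ge1$. The sum is at least $\lfloor(p-1)/m\rfloor\ge p/m-1$. ∎

## 5 From the game to a Bellman complete MDP

### 5.1 Cost polynomials

Define

$$g(w)=w-\eta\,\frac{w(w-1)}2,\qquad \Psi(u,w)=g(u)+(1+\rho-\eta u)\,g(w).$$

Here $u$ counts answers that are changed in the current pass, and $w$ counts errors left for the next pass. For integers $0\le u,w\le n$, Lemma 7 gives

$$0\le\Psi(u+1,w)-\Psi(u,w)\le1,\qquad \Psi(u,w+1)\ge\Psi(u+1,w).\tag{4}$$

The second inequality says that postponing a correction never helps.

Along a play, define $c_1=0$, $\beta_1=\Delta$ and, after each complete pass,

$$c_{p+1}=c_p+\beta_p\,g(u_p),\qquad \beta_{p+1}=\beta_p(1+\rho-\eta u_p).$$

Consider any moment in pass $p$ before a dispute has occurred. For a hypothesis $\theta\in\Theta$, define three counts.

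- $U(\theta)$ is the Hamming distance between $\theta'$ and $y^{p-1}$ on the keys in $J_{p-1}$. Here $\theta'$ is $\theta$ with the bits already asked in this pass overwritten by their answers.
- $W(\theta)$ is the number of answers given in this pass, for keys in $J_p$, that differ from $\theta$.
- $Z(\theta)$ is the number of answers in the play so far that were given for an already announced key and differ from $\theta$.

These are affine functions of the bits of $\theta$, with $0\le U,W\le n$ and $0\le Z\le nR$. The *current cost* is the polynomial

$$x(\theta)=c_p+\beta_p\Psi\big(U(\theta),W(\theta)\big)+2\Delta Z(\theta).\tag{5}$$

It is identically zero at the start of the game. At the end of a complete pass, $U\equiv u_p$, and so

$$x=c_{p+1}+\beta_{p+1}\,g(W)+2\Delta Z.\tag{6}$$

At the start of the next pass, the new $U$ equals the old $W$ and the new $W$ is zero. Since $\Psi(u,0)=g(u)$, starting a new pass does not change the cost, whatever is announced.

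If the agent disputes bit $z$ by answering $a$, the final cost is instead

$$x(\theta)=\mathbf 1\{\theta[z]=a\}\,\big(c_p+\beta_p\Psi(U,W)\big)+\tfrac12\,\mathbf 1\{\theta[z]\ne a\}+2\Delta Z.\tag{7}$$

Here $\theta[z]$ is bit $z$ of $\theta$, and $U,W,Z$ are taken just before this answer. In all cases the polynomial $x$ is determined by the *transcript*, that is, by the announcements and answers so far.

**Lemma 2.** *If the first $p\ge0$ passes of a play are complete, then $0<\beta_{p+1}\le2\Delta e^{-\rho p}$. Throughout every play, and for every $\theta$,*

$$0\le c_p+\beta_p\Psi(U,W)\le\tfrac12\qquad\text{and}\qquad 0\le x(\theta)\le1.$$

*Proof.* The factors $1+\rho-\eta u_q$ are positive because $\eta n\le1/2$. By Lemma 1 and $\eta/m=2\rho$,

$$\beta_{p+1}\le\Delta\exp\Big(\rho p-\eta\sum_{q\le p}u_q\Big)\le\Delta e^{\eta-\rho p}\le2\Delta e^{-\rho p}.$$

Lemma 7 gives $0\le g\le n$ and $0\le\Psi\le3n$. For $p\le R$ it follows that

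$$0\le c_p+\beta_p\Psi\le2\Delta n(R-1)+6\Delta n=\frac{R+2}{4R}\le\frac12.$$

Also $0\le2\Delta Z\le2\Delta nR=1/4$. Hence (5) and (7) take values in $[0,1]$. ∎

**Lemma 3 (Splitting).** *Suppose that bit $z$ is asked when the current cost is $x$. Let $x_a$ be the cost after the answer $a$. Then $x_a(\theta)\ge x(\theta)$ for every $\theta$, with equality if $a=\theta[z]$. In particular, $x=\min\{x_0,x_1\}$ on $\Theta$.*

*Proof.* Suppose that $a=\theta[z]$. If $a$ is not a dispute, then $U(\theta)$, $W(\theta)$ and $Z(\theta)$ do not change. If it is a dispute, then (7) and (5) agree at $\theta$.

Now suppose that $a\ne\theta[z]$. Let $U,W$ be the counts at $\theta$ before the answer. There are three cases.

*The bit belongs to a key in $J_p$.* Then $Z$ is unchanged, and $(U,W)$ becomes $(U',W+1)$ with $|U'-U|\le1$. By (4),

$$\Psi(U',W+1)\ge\Psi(U'+1,W)\ge\Psi(U,W).$$

*The bit belongs to a retired key and $a$ is not a dispute.* Then $W$ is unchanged, $U$ changes by one and $Z$ grows by one. By (4) and Lemma 2, the cost grows by at least $2\Delta-\beta_p\ge0$.

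*The answer is a dispute.* Then the term $c_p+\beta_p\Psi(U,W)$ is replaced by $1/2$, which is no smaller by Lemma 2. ∎

**Lemma 4.** *Let $x$ be the final cost of a play with secret $k$.*

1. *If all answers of the first pass are correct, the game ends by arrival after that pass and $x(k)=0$. Otherwise $x(k)\ge\Delta$.*
2. *After a dispute, $x(k)=1/2$.*
3. *After a timeout, $0\le x(k)-c_{R+1}\le2^{-m}$.*

*Proof.* The first pass has no retired keys, so it is complete. The cost at $k$ after this pass is $\Delta(1+\rho)g(W(k))$. If all answers are correct, this is zero, and $i_2=L$ because $L\in J_1$. Otherwise it is at least $\Delta$, and by Lemma 3 it never decreases.

Every answer counted by $Z$ agrees with an announcement, so $Z(k)=0$. A disputing answer differs from $k$, so (7) gives the second claim. After a timeout, (6) and Lemma 2 give

$$0\le x(k)-c_{R+1}\le\beta_{R+1}\,n\le2\Delta n\,e^{-m}\le2^{-m}.\qquad∎$$

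### 5.2 The MDPs and the value class

The family $\mathfrak M$ has one MDP $M_{\mathbf k}$ for each $\mathbf k=(k^1,\dots,k^B)\in\Theta^B$. The actions are $0$ and $1$. The first $BH_0$ steps form $B$ blocks of length $H_0$, and block $b$ plays the game with secret $k^b$.

**States.** The state sets do not depend on $\mathbf k$. At the $r$-th step of a block there are three kinds of states.

- A *live* state $s$ is a transcript with $r-1$ answers and a pending question that occurs in a play with some secret. We write $x_{s,a}$ for the cost after answering $a$.
- An *idle* state $s$, present for $r\ge2$, is labelled by a cost polynomial $x$ that occurs in some play. We set $x_{s,0}=x_{s,1}=x$.
- The *terminal* state $\bot$ has $x_{\bot,a}\equiv1$.

The only live state at $r=1$ is the start of the game, and the episode begins there. Since $2nR<H_0$, no state is live at $r=H_0$. After step $BH_0$ the only state is $\bot$.

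**Transitions and rewards.** The state $\bot$ is absorbing and gives no reward. Before the last step of block $b$, all rewards are zero and idle states keep their label.

From a live state $s$ that is consistent with $k^b$, the action $a$ is recorded as an answer and Protocol 1 proceeds to its next question. If the game ends instead, the next state is the idle state labelled $x_{s,a}$. Live states inconsistent with $k^b$ are unreachable, and we let them move to the idle state labelled $x_{s,a}$ too.

At the last step of block $b$, both actions at the idle state labelled $x$ have the following effect.

- If $x(k^b)=0$ and $b<B$, the agent moves to the start of block $b+1$ with no reward.
- Otherwise it moves to $\bot$ and receives a Bernoulli reward with mean $1-x(k^b)$.

**Value class.** Let $f_\theta(s,a)=1-x_{s,a}(\theta)$. The class $\mathcal F_h$ consists of the restrictions of the functions $f_\theta$, $\theta\in\Theta$, to step $h$. Since $Lm\le d$, we have $|\mathcal F_h|\le2^d$ and $|\mathfrak M|\le2^{dH}$.

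Call an episode *perfect* if it reaches the last step of block $B$ with $x(k^B)=0$. Let $\omega_{\mathbf k}(\pi)$ be the probability that $\pi$ produces a perfect episode in $M_{\mathbf k}$.

**Lemma 5.** *Every $M_{\mathbf k}$ satisfies Assumptions 1 and 2, with features that do not depend on $\mathbf k$. Moreover, for every policy $\pi$,*

$$V^\star-V^\pi\ge\Delta\,\big(1-\omega_{\mathbf k}(\pi)\big).\tag{8}$$

*Proof.* *Completeness.* Suppose that $h$ is not the last step of a block and that $(s,a)$ leads to $s'$. Then $x_{s,a}=\min\{x_{s',0},x_{s',1}\}$. This is Lemma 3 if $s'$ is live, and it is immediate otherwise. The reward is zero, so $\mathcal T_hf_\theta=f_\theta$.

Now let $h$ be the last step of block $b$. Every $f_\theta$ vanishes at $\bot$. At the start of a block the cost is zero, so $\max_af_\theta=1$ there by Lemma 3. In both cases of the transition rule, the backup at the idle state labelled $x$ therefore equals $1-x(k^b)$. Hence $\mathcal T_hf=f_{k^b}$ for every $f\in\mathcal F_{h+1}$. After step $BH_0$, all functions and rewards are zero.

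*Dimension.* Let $\mathcal I$ be the family of sets of at most four bit positions that lie within the keys $J(i)\cup J(i')$, for some $0\le i<L$ and $i'\in J(i)$. There are at most $Lm$ such pairs $(i,i')$, and each involves at most $2n$ positions. Thus

$$|\mathcal I|\le Lm(2n)^4=16Lm^9\le d.$$

For $I\in\mathcal I$, let $\chi_I(\theta)=\prod_{z\in I}(-1)^{\theta[z]}$. Since $j\in J(j-1)$, the family contains every singleton, so $Z$ lies in the span of these characters. The remaining part of (5) or (7) has degree at most four and depends only on the keys in $J_{p-1}\cup J_p$. It lies in the same span.

Let $\phi_h(s,a)$ be the coefficient vector of $1-x_{s,a}$ in this basis, padded with zeros to length $d$. Then $f_\theta=\langle\phi_h,w_\theta\rangle$ for $w_\theta=(\chi_I(\theta))_{I\in\mathcal I}$, and $\|w_\theta\|_2\le\sqrt d$. Since $0\le1-x_{s,a}\le1$ on $\Theta$, Parseval's identity gives $\|\phi_h(s,a)\|_2\le1$.

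*Values.* Answering every question correctly earns reward $1$, so $V^\star=1$. By Lemma 4, an episode that is not perfect ends with a Bernoulli reward of mean at most $1-\Delta$. This gives (8). ∎

## 6 Each batch uncovers few keys

**Proposition 2.** *Let $\mathbf k$ be uniform on $\Theta^B$, and suppose that $(T-1)R<BL$. For every $(T,K)$-learner, the probability that at least one of its episodes is perfect is at most $(H+1)TK\,2^{-m}$.*

*Proof.* Give key $j$ of block $b$ the *rank* $(b-1)L+j$. We compare the true experiment with one that ignores correct guesses of keys of high rank.

**Step 1: a blind environment.** The blind environment with frontier $F\ge0$ differs from $M_{\mathbf k}$ in two ways.

First, rule (3) counts an answer as correct only if its key has rank at most $F$.

Second, block $b$ is closed as in $M_{\mathbf k}$ only if the game ended by arrival and $bL\le F$. In every other case the last step of the block leads to $\bot$. The Bernoulli reward then has mean $1/2$ after a dispute, $1-x(k^b)$ after an arrival, and $1-c_{R+1}$ after a timeout.

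An ignored correct guess may produce a transcript that occurs in no true play. We extend the learner and its policies to such transcripts in an arbitrary fixed way, and clip reward means to $[0,1]$.

**Step 2: a blind episode reads only keys of rank at most $F+R$.** It enters block $b$ only if $(b-1)L\le F$. Inside this block, write $\sigma_p=(b-1)L+i_p$. Then $\sigma_1\le F$ and $\sigma_{p+1}\le\max\{F,\sigma_p+1\}$, so $\sigma_{p+1}\le F+p$.

Up to the end of pass $p$, the environment has compared answers with keys of rank at most $F$ and has announced keys of rank at most $\sigma_p$. It reads further keys only to evaluate $x(k^b)$ after an arrival. In that case $bL=\sigma_{p+1}\le F+R$.

In the *blind experiment*, batch $t$ is run with frontier $F_t=(t-1)R$. By induction, the policies of batch $t$ depend only on the keys of rank at most $F_t$ and on randomness independent of all keys.

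**Step 3: correct guesses beyond the frontier are rare.** Call a blind episode of batch $t$ *lucky* if some complete pass $p$ of some block $b$ has $y^p_j=k^b_j$ for a key $j\in J_p$ of rank greater than $F_t$.

Fix one episode of batch $t$. It does not depend on the other episodes of that batch. Condition on the keys of rank at most $F_t$ and on the policy, and draw each remaining key when this episode first reads it.

A key $j\in J_p$ has $j>i_p$. If its rank exceeds $F_t$, Step 2 shows that it is still unread at the end of pass $p$. It is then uniform given the history, so it equals $y^p_j$ with probability $2^{-m}$. An episode answers for at most $H$ keys, counted with repetition. It is therefore lucky with probability at most $H2^{-m}$.

**Step 4: coupling.** Run the true and the blind experiments with the same keys and the same randomness for the learner and its policies. Generate the reward of corresponding episodes by comparing the same uniform variable with the reward mean.

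Consider a blind episode that is not lucky, and suppose that both experiments use the same policy for it. Its position updates agree with (3), so its games are true plays and Lemma 4 applies. We check each ending that was modified in Step 1.

- After a dispute, $x(k^b)=1/2$. Both environments move to $\bot$ with the same reward.
- After an arrival with $bL>F_t$, the first answer for key $L$ was wrong, since the episode is not lucky. Hence $x(k^b)>0$. Both environments move to $\bot$ with the same reward.
- After a timeout, $x(k^b)>0$, so both environments move to $\bot$. The reward means differ by at most $2^{-m}$.

Call a blind episode *bad* if it is lucky, or if it ends by a timeout and its uniform variable falls between $1-x(k^b)$ and $1-c_{R+1}$. Each blind episode is bad with probability at most $(H+1)2^{-m}$.

If none is bad, the two experiments coincide, by induction over batches. In that case no episode is perfect. Indeed, by Lemma 4 a perfect episode answers the key of rank $BL>F_T$ correctly in the first pass of block $B$, and so it is lucky. A union bound over the $TK$ episodes finishes the proof. ∎

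**Proof of Theorem 1.** The first part follows from the construction and Lemma 5. For the second part, let $T\le T_0$. By (2) and the choice of $m$,

$$TR\le\frac{dH}{576\,m^{18}}<BL,\qquad (H+1)(T+1)K\,2^{-m}\le4dH^2K\,2^{-m}\le\frac1{20}.\tag{9}$$

Append to the learner one more batch that runs $\widehat\pi$. Proposition 2, applied with $T+1$ batches, gives $\mathbb E[\omega_{\mathbf k}(\widehat\pi)]\le1/20$ for uniform $\mathbf k$. The same bound then holds for some fixed $\mathbf k$. By Markov's inequality, $\omega_{\mathbf k}(\widehat\pi)\le1/2$ with probability at least $9/10$. On this event, (8) gives $V^\star-V^{\widehat\pi}\ge\Delta/2$. ∎

## 7 Conclusions

The deployment complexity of Bellman complete classes of dimension $d$ is $\widetilde\Theta(dH)$ once $d$ and $H$ are at least polylogarithmic. Randomization saves a factor of $d$ in linear MDPs, but at most logarithmic factors in the worst case here.

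Some nearby questions are not settled by our construction. Our class is a subset of a linear space, so the bound does not cover **linear Bellman completeness** [24], where the whole space is closed under backups. Our instances also have exponentially many reachable states, so the bound does not address complete classes in **MDPs with low-rank transitions**. Finally, the **logarithmic factors** in Theorem 1 are large, and a sharper construction would be needed to make the bound informative at moderate $d$ and $H$.

## A Omitted Proofs

### A.1 Proof of Theorem 2

Let $T=\lfloor T_0\rfloor$ and draw $\mathbf k$ uniformly. By Proposition 2 and (9), a $(T+1,K)$-learner sees a perfect episode with probability at most $1/20$.

A learner with at most $T$ switches can be simulated by a $(T+1,K)$-learner. Whenever it adopts a policy, the simulator collects a batch of $K$ episodes of that policy. It hands them over one at a time until the next switch. Hence $\mathbb E[\omega_{\mathbf k}(\pi_e)]\le1/20$ for every $e\le K$. By (8), the expected regret is at least $19\Delta K/20$.

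For the delayed learner, divide the episodes into consecutive windows of length $\tau$. All policies of a window can be chosen from the earlier windows, so each window can be simulated by one batch. Hence $\mathbb E[\omega_{\mathbf k}(\pi_e)]\le1/20$ for every $e\le\min\{K,(T+1)\tau\}$. The other episodes have nonnegative regret. Since $T+1\ge T_0$, the expected regret is at least $\frac{19}{20}\Delta\min\{K,T_0\tau\}$.

In both cases the bound holds on average over $\mathbf k$, and therefore for some $\mathbf k$. ∎

### A.2 Proof of Proposition 1

For $f\in\mathcal F_1\times\dots\times\mathcal F_H$, let $\pi_f$ be a deterministic greedy policy and let $v(f)=\max_af_1(s_1,a)$. Define

$$\mathcal E_h(f,\pi)=\mathbb E_\pi\Big[f_h(s_h,a_h)-r_h-\max_af_{h+1}(s_{h+1},a)\Big].$$

Telescoping gives $v(f)-V^{\pi_f}=\sum_h\mathcal E_h(f,\pi_f)$. By Assumptions 1 and 2,

$$\mathcal E_h(f,\pi)=\langle X_h(\pi),D_h(f)\rangle,$$

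where $X_h(\pi)=\mathbb E_\pi[\phi_h(s_h,a_h)]$ has norm at most $1$ and $\|D_h(f)\|_2\le2\sqrt d$.

Let $T$ be the least positive integer with $2^T>(1+64H^2T^2/\epsilon^2)^{dH}$. Then $T=O(dH\log(2dH/\epsilon))$. Put $\xi=\epsilon/(8H\sqrt T)$.

In batch $t$, choose a surviving $f^t$ that maximizes $v$, and run $\pi^t=\pi_{f^t}$ for $K$ episodes. Form the empirical means $\widehat{\mathcal E}_h(f,\pi^t)$ for all $f$ and $h$. If $|\widehat{\mathcal E}_h(f^t,\pi^t)|\le\epsilon/(2H)$ for all $h$, stop and output $\pi^t$. Otherwise discard every $f$ with $|\widehat{\mathcal E}_h(f,\pi^t)|>\xi$ for some $h$.

Each estimate averages variables in $[-2,1]$ and depends on $f$ only through $(f_h,f_{h+1})$. By Hoeffding's inequality and a union bound, the stated $K$ makes all estimates accurate to within $\xi$ with probability $1-\delta$. We work on this event.

The function $Q^\star$ has zero Bellman error and is never discarded, so $v(f^t)\ge V^\star$. If the learner stops, its policy is suboptimal by at most $\epsilon/2+H\xi\le\epsilon$.

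Suppose that it does not stop in batch $t\le T$. Then $|\langle X_h(\pi^t),D_h(f^t)\rangle|\ge\epsilon/(4H)$ for some $h$. Define

$$\Sigma_h^t=\frac{\xi^2}dI+\sum_{t'<t}X_h(\pi^{t'})X_h(\pi^{t'})^\top.$$

Since $f^t$ survived, $|\mathcal E_h(f^t,\pi^{t'})|\le2\xi$ for all $t'<t$. Therefore

$$\|D_h(f^t)\|^2_{\Sigma_h^t}\le4T\xi^2=\Big(\frac\epsilon{4H}\Big)^2.$$

Cauchy–Schwarz gives $\|X_h(\pi^t)\|_{(\Sigma_h^t)^{-1}}\ge1$. Thus $\prod_h\det\Sigma_h^t$ at least doubles in this batch. By the determinant–trace inequality, this product grows over $T$ batches by a factor of at most $(1+T/\xi^2)^{dH}<2^T$. So the learner stops within $T$ batches. ∎

## B Technical Lemmas

**Lemma 6.** *Let $0\le i<L$. Then $i+1\in J(i)$, $L\in J(i)$ and $|J(i)|\le\ell+1\le m$. If $i'\in J(i)$, then*

$$J(i)\setminus J(i')=\{j\in J(i):j\le i'\},$$

*and every $j\in J(i')\setminus J(i)$ has $\nu(j)<\nu(i')$.*

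*Proof.* The defining condition is vacuous for $j=i+1$. It holds for $j=L$ because $\nu(L)=\ell$ exceeds $\nu(j')$ for all $0<j'<L$. The values of $\nu$ strictly increase along $J(i)$ and lie in $\{0,\dots,\ell\}$, which bounds the size.

If $j\in J(i)$ and $j>i'$, then $j\in J(i')$, since fewer conditions are imposed. No $j\le i'$ lies in $J(i')$. This proves the displayed identity.

Let $j\in J(i')$ and $v=\nu(i')$. Since $i'\in J(i)$, all integers in $(i,i']$ have $\nu\le v$. So $\nu(j)>v$ implies $j\in J(i)$. If $\nu(j)=v$, then $i'$ and $j$ are distinct odd multiples of $2^v$. The integer $i'+2^v$ then lies strictly between them and has $\nu>v$, which contradicts $j\in J(i')$. Hence $j\notin J(i)$ implies $\nu(j)<v$. ∎

**Lemma 7.** *For integers $0\le u,w\le n$, we have $0\le g(w)\le w$, $g(w)\ge1$ if $w\ge1$, and $0\le\Psi(u,w)\le3n$. Moreover, (4) holds.*

*Proof.* We have $g(0)=0$, $g(1)=1$ and $g(w+1)-g(w)=1-\eta w\in[1/2,1]$. This gives the claims on $g$. The bounds on $\Psi$ follow from $0\le1+\rho-\eta u\le2$.

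Since $\eta n\le1/2$,

$$\Psi(u+1,w)-\Psi(u,w)=1-\eta u-\eta g(w)\in[0,1].$$

Also $\Psi(u,w+1)-\Psi(u,w)=(1+\rho-\eta u)(1-\eta w)$. Subtracting the two increments and using $\rho=\eta^2n^2$ gives

$$\Psi(u,w+1)-\Psi(u+1,w)=\rho(1-\eta w)+\eta^2uw-\eta^2\,\frac{w(w-1)}2\ \ge\ \frac\rho2-\frac{\eta^2n^2}2=0.\qquad∎$$
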